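# POLYNOMIAL DECONVOLUTION RATES FOR EXPANDING AUTOREGRESSIONS WITH PARTIALLY CONTAMINATED DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Markov chain on the $d$-dimensional torus follows an unknown expanding map with four bounded derivatives. Each step is exact with an unknown probability $p\in(0,1)$ and is otherwise disturbed by an innovation with a known, arbitrary density. Every state is observed with an independent error of known law, whose characteristic function has modulus at least $\exp(-\sigma|l|^\xi)$. Normal errors of any variance qualify. We show that the marginal density, the map and $p$ can be estimated uniformly and almost surely at a polynomial rate, however small $p$ is. For $p\in[p_0,1-p_0]$ the rate is $n^{-c/\log(1/p_0)}$. We also prove lower bounds on the circle, for smooth error densities and almost everywhere continuous innovation densities. They show that this exponent has the correct order as $p_0\to0$, and that no polynomial rate is possible for the map when $p=0$. Under normal errors, independent draws from the same marginal densities permit only a logarithmic rate.

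*Key words and phrases:* Deconvolution, partial contamination, errors-in-variables, nonparametric autoregression, expanding map, minimax rate.

## 1. Introduction

Let $X_1,X_2,\dots$ be a stationary sequence with unknown marginal density $g$, and suppose that we see only

$$Y_j=X_j+Z_j,\qquad j=1,\dots,n,\tag{1.1}$$

where the $Z_j$ are iid errors with a known law. If the $X_j$ are independent and the errors are normal, a density of finite smoothness can be estimated only at a logarithmic rate (Carroll and Hall (1988), Fan (1991)). The same holds for a regression function whose covariate is measured with normal error (Fan and Truong (1993)). Polynomial rates are known when the target is about as smooth as the error density, see Butucea and Tsybakov (2008) and Kim and Sen (2026).

Hesse (1995) found another way around this barrier. He took $X_j$ to be a linear process and let an unidentified proportion $p$ of the observations be free of error. Provided that the error characteristic function stays away from zero, every $p>0$ gives nearly the rate of direct observation. For $p=0$ the logarithmic rate returns. Lepski and Willer (2019) developed the adaptive minimax theory of this model for independent data.

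In Hesse's paper the gain comes from the error-free observations, and dependence is shown to do little harm. Masry (1993), Comte *et al.* (2008) and Kulik (2008) likewise study when the rates for independent data survive dependence. Comte *et al.* (2010) estimate a nonparametric autoregression function from data of the form (1.1), with rates that are again logarithmic under normal errors and finite smoothness. Gassiat *et al.* (2022) use dependence to dispense with knowledge of the error law, also at logarithmic rates.

A related literature concerns deterministic signals. Lalley (1999) and Lalley and Nobel (2006) showed that the states of hyperbolic systems generally cannot be recovered from normal noise. The latter authors ask whether estimation remains possible when noise removal is not. McGoff *et al.* (2015) prove consistency of maximum likelihood for parametrized families of such systems.

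Here we show that Hesse's dichotomy reappears when the partial contamination is moved from the observations into the dynamics. All observations may then carry normal errors, and the signal may receive a continuously distributed innovation at almost every step. We work on $M=\mathbb R^d/\mathbb Z^d$, read (1.1) modulo $\mathbb Z^d$, and assume

$$X_{j+1}=f(X_j)+T_j\varepsilon_j,\qquad \Pr(T_j=0)=p=1-\Pr(T_j=1).\tag{1.2}$$

The sequences $T_j$, $\varepsilon_j$, $Z_j$ are iid and are independent of each other and of $X_1$. The $T_j$ are not observed. The map $f$ is unknown and expanding.

The doubling map $f(x)=2x$ suggests why exact steps help. Write $e_l(x)=\exp(2\pi i\,l\cdot x)$, and let $l$ have binary digits $l_0,\dots,l_m$. After $m$ exact steps,
$$e_l(X_1)=\prod_{i=0}^m e_{l_i}(X_{1+i}).$$
A high frequency has thus become a product of low ones. The probability of such a run and the attenuation caused by the errors are both exponential in $m$, hence polynomial in $l$. This exposure of digits is the idea behind the chaotic codes of Chen and Wornell (1998). The difficulty is that $f$ is unknown and nonlinear, and that the exact runs are rare and cannot be located.

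Our estimator fits characteristic functions of blocks, as in Feuerverger (1990), but uses all block lengths at once. For a *word* $\omega=(l_0,\dots,l_m)$ with $l_i\in\mathbb Z^d$ put

$$|\omega|=m+\sum_i|l_i|^\xi,\qquad \Psi_{p,f}(\omega)=E\prod_{i=0}^m e_{l_i}(X_{1+i}),$$

$$\hat\Psi(\omega)=\frac1{n-m}\sum_{j=1}^{n-m}\prod_{i=0}^m\frac{e_{l_i}(Y_{j+i})}{\Psi_Z(l_i)}.$$

Here $\Psi_Z(l)=Ee_l(Z_1)$, and $\hat\Psi(\omega)=0$ if $m>n/2$. The constants $\sigma,\xi$ are those of Condition D below, and $A=\sigma+2d$. Let $(\hat p,\hat f)$ minimize, to within $1/n$,

$$\sup_\omega e^{-A|\omega|}\,|\hat\Psi(\omega)-\Psi_{p,f}(\omega)|\tag{1.3}$$

over the parameters allowed by Conditions A and B. A measurable choice can be made from a countable dense set. Let $\hat g$ be the invariant density of the fitted chain.

The main step is a Hölder stability inequality for the distance in (1.3). Its proof uses the operator representation of hidden Markov models (see Jaeger (2000)), two-norm estimates in the tradition of Lasota and Yorke (1973), and the classical distortion bounds for expanding maps (see Ruelle (1989)). Both kinds of step are needed. Disturbed steps supply reference densities, and exact steps magnify the discrepancy between two candidate models.

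## 2. Convergence

We use the following conditions.

**A:** The map $f:M\to M$ satisfies $|Df(x)v|\ge\lambda|v|$ for all $x,v$, where $\lambda>1$. Its partial derivatives of orders one to four are essentially bounded by $\Lambda$.

**B:** $p_0\le p\le1-p_0$, where $0<p_0\le1/2$.

**C:** The $\varepsilon_j$ have a known density $k$, and the chain (1.2) is stationary.

**D:** The law of $Z_1$ is known, and $|\Psi_Z(l)|\ge\exp(-\sigma|l|^\xi)$ for all $l\in\mathbb Z^d$, where $\sigma>0$ and $\xi\ge1$.

No smoothness or positivity is required of $k$.

**THEOREM 2.1.** *Assume Conditions* A–D. *There is $c_*>0$, depending only on $d,\lambda,\Lambda,\sigma,\xi$, such that with $\gamma=c_*/\log(1/p_0)$*

$$\Pr\Big(\sup_x|\hat g(x)-g(x)|+\sup_x\operatorname{dist}(\hat f(x),f(x))+|\hat p-p|>Cn^{-\gamma}\Big)\le Cn^{-2}.$$

*The constant $C$ depends in addition on $p_0$ and $k$, but not on $(p,f)$. In particular the three errors are $O(n^{-\gamma})$ almost surely and in mean.*

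We first fix notation. Functions may be complex valued. Let $\|u\|_r$ be the largest essential supremum of the partial derivatives of $u$ of order at most $r$. Put

$$\langle u,\varphi\rangle=\int_M u\varphi,\qquad \|u\|_*=\sup\{|\langle u,\varphi\rangle|:\|\varphi\|_1\le1\}.$$

Let $F_D$ be convolution with the product Fejér kernel of degree $D$. It is symmetric and positive, it increases none of these norms, and

$$\|u-F_Du\|_r\le\tau_D\|u\|_{r+1},\qquad\tau_D\to0.$$

Define $U\varphi=\varphi\circ f$ and $S\varphi(y)=\int\varphi(y+z)k(z)\,dz$. Let $L$ and $S'$ be their transposes. The transition operator and its transpose are

$$K=U(p+(1-p)S),\qquad P=(p+(1-p)S')L.$$

Approximating $k$ in $L^1$ by a smooth function gives, for every $\eta>0$,

$$S=S_\eta+(S-S_\eta),\qquad\|S_\eta\varphi\|_4\le C_\eta\|\varphi\|_0,\qquad\|(S-S_\eta)\varphi\|_r\le\eta\|\varphi\|_r.\tag{2.1}$$

The same holds for $S'$.

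Generic constants $C,c$ may depend on everything listed in the theorem, and letter subscripts indicate further dependence. The constants $C_0,C_1,C_2$ depend only on $d,\lambda,\Lambda$.

PROOF. We begin with the sampling error. Fix $\omega$ with $m\le n/2$, and let $W_j$ be $\prod_i e_{l_i}(Y_{j+i})$ minus its mean. Let $\mathcal F_t$ be generated by $(X_i,Z_i)$, $1\le i\le t$. Then $W_j$ is $\mathcal F_{j+m}$-measurable. By Lemma 2.1(b), $|E(W_j\mid\mathcal F_t)|\le C\rho^{j-t}$ for $j>t$.

The martingale differences of $\sum_jW_j$ are therefore bounded by $C(m+1)$. Azuma's inequality gives

$$\big(E|\hat\Psi(\omega)-\Psi_{p,f}(\omega)|^8\big)^{1/8}\le C(m+1)e^{\sigma|\omega|}n^{-1/2}.$$

This is trivially true also for $m>n/2$. Moreover $\sum_\omega(m+1)e^{-2d|\omega|}<\infty$, because $\sum_le^{-2d|l|}\le(\coth 1)^d<e^{2d}$. Hence the value of (1.3) at the true parameter has $L^8$ norm at most $Cn^{-1/2}$. It exceeds $n^{-1/4}$ with probability at most $Cn^{-2}$.

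Now take any two admissible parameters $(p,f)$ and $(\tilde p,\tilde f)$. Objects belonging to the second carry a tilde. Let $\delta(x)\in[-1/2,1/2)^d$ represent $\tilde f(x)-f(x)$, and put

$$\Delta=\sup_\omega e^{-A|\omega|}|\Psi_{\tilde p,\tilde f}(\omega)-\Psi_{p,f}(\omega)|.$$

It suffices to prove

$$|\tilde p-p|+\|\delta\|_0+\|\tilde g-g\|_0\le C\Delta^{\gamma_0/(d+2)},\tag{2.2}$$

where $\gamma_0$ is the exponent of Lemma 2.5. The left side is bounded, so we may assume that $\Delta$ is small.

Define

$$\Gamma_r=\sup_{\|u\|_r\le1}\|(\tilde L-L)u\|_*,\qquad \Theta=\sup_{\|u\|_3\le1}\|(\tilde P-P)u\|_*,$$

$$N=|\tilde p-p|+\|\tilde g-g\|_*+\Gamma_2.$$

The identity

$$\tilde K-K=(\tilde p-p)\tilde U(I-S)+(\tilde U-U)(p+(1-p)S)\tag{2.3}$$

implies

$$\|(\tilde P-P)u\|_*\le CN\|u\|_2.\tag{2.4}$$

The operators $L$ and $P$ are bounded in $\|\cdot\|_*$ by duality, and in $\|\cdot\|_r$, $r\le3$, by Lemma 2.1(a).

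We next describe the functions about which $\Delta$ carries information. Put $u_{(l)}=e_lg$ and $u_{(\omega,l)}=e_lPu_\omega$, so that $\int u_\omega=\Psi_{p,f}(\omega)$. A *pair of cost $B$* is a finite sum

$$(u,\tilde u)=\sum_\omega c_\omega(u_\omega,\tilde u_\omega)\quad\text{with}\quad\sum_\omega|c_\omega|\exp\big(A|\omega|+A2^\xi|l(\omega)|^\xi\big)\le B,$$

where $l(\omega)$ is the last letter of $\omega$. The coefficients may depend on both models, since pairs are used only in the proof. From $|l+l'|^\xi\le2^\xi(|l|^\xi+|l'|^\xi)$ we obtain two rules:

$$\|F_D(\tilde u-u)\|_2\le C_D\Delta B,\tag{2.5}$$

$$\big(P(e_lu),\tilde P(e_l\tilde u)\big)\ \text{ has cost }\ B\exp(A+A2^\xi|l|^\xi).\tag{2.6}$$

Fix $\eta>0$ and let $\Delta$ be small enough in terms of $\eta$. Given $\|w\|_3\le1$, apply Lemma 2.4 to $w$ and to $Pw$. This gives pairs $(v,\tilde v)$ and $(z,\tilde z)$. The pair

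$$(Pv-z,\ \tilde P\tilde v-\tilde z)$$

has cost $C_\eta$. Both components have $\|\cdot\|_2$-norm at most $C\eta$; for the second we also use $\|(\tilde P-P)w\|_2\le\eta$ from Lemma 2.2. Dividing the pair by $C\eta$ and applying Lemma 2.5 yields

$$\|\tilde P\tilde v-Pv-(\tilde z-z)\|_*\le C\eta N+C_\eta\Delta^{\gamma_0}.$$

Lemma 2.4 gives the same bound for $\|\tilde z-z\|_*$ and $\|\tilde v-v\|_*$. Since

$$(\tilde P-P)w=(\tilde P\tilde v-Pv)-\tilde P(\tilde v-v)-(\tilde P-P)(v-w),$$

it follows with (2.4) that $\Theta\le C\eta N+C_\eta\Delta^{\gamma_0}$.

Next let $(v,\tilde v)$ be the pair that Lemma 2.4 assigns to $g$. Then $(g-v,\tilde g-\tilde v)$ has cost $C_\eta$, and by Lemma 2.2 its components have $\|\cdot\|_2$-norm at most $C\eta$. As before, $\|\tilde g-g\|_*\le C\eta N+C_\eta\Delta^{\gamma_0}$.

Lemma 2.3 now gives

$$N\le C(\Theta+\|\tilde g-g\|_*)\le C\eta N+C_\eta\Delta^{\gamma_0}.$$

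The coefficient of $\eta N$ does not depend on $\eta$. Choosing $\eta$ small, we obtain $N\le C\Delta^{\gamma_0}$.

Finally, $\int|\delta|^2\le CN$ by Lemma 2.3, and $\int|\tilde g-g|^2\le\|\tilde g-g\|_*\|\tilde g-g\|_1\le CN$. Both $|\delta|$ and $|\tilde g-g|$ are uniformly bounded and Lipschitz. Any such function $v\ge0$ satisfies $(\sup v)^{d+2}\le C\int v^2$. This proves (2.2) and the theorem. $\square$

We now prove the five lemmas used above.

**LEMMA 2.1.** *Assume Condition* A *and $0\le p\le1-p_0$.*

(a) *Let $G$ be a composition of $j$ maps of the form $f+\text{constant}$. Let $L_Gu=\sum_\psi(u\circ\psi)J\psi$, where $\psi$ runs over the local inverses of $G$ and $J\psi=|\det D\psi|$. Then*

$$|\partial^\alpha\psi|\le C_0\lambda^{-j}\quad(1\le|\alpha|\le4),\qquad|\partial^\alpha J\psi|\le C_0J\psi\quad(|\alpha|\le3),$$

*and $C_0^{-1}\le L_G1\le C_0$. Hence $\|L_Gu\|_r\le C\|u\|_r$ for $r\le3$.*

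(b) *The chain has a unique invariant law. Its density satisfies $g\ge c$ and $\|g\|_3\le C$. From every starting point, the law after $j$ steps is within $C\rho^j$ of it in total variation, where $\rho<1$ does not depend on $(p,f)$.*

(c) *For each $q\ge1$ there are finitely many functions $b_a\ge0$, numbers $t_a>0$ and linear maps $\varphi\mapsto\varphi_a$ such that*

$$\varphi=\sum_ab_a\,(\varphi_a\circ f^q),\qquad L^qb_a\le t_a,\qquad\sum_at_a\le C_0,$$

$$\|\varphi_a\|_1\le C_0(\lambda^{-q}\|\varphi\|_1+\|\varphi\|_0),\qquad\|\varphi_a\|_r\le C_0\|\varphi\|_r\quad(r\le2).$$

*The number of indices, $1/t_a$ and $\|b_a\|_3$ are bounded in terms of $d,\lambda,\Lambda,q$.*

PROOF. (a) Each inverse step contracts by $\lambda^{-1}$. When one more inverse step is composed with $\psi$, the chain rule multiplies a derivative of $\psi$ of given order by at most $\lambda^{-1}$. It also adds terms containing at least two derivatives of lower order. By induction on the order these terms are $O(\lambda^{-2j})$, and summation gives the first bound.

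Consequently $\log J\psi$ is a sum of terms whose first three derivatives decrease geometrically. This gives the second bound. The function $L_G1$ has integral one and bounded logarithmic derivative, which gives the third.

(b) Let $u$ be a Lipschitz probability density. Pair the preimages of $y$ and $y'$ by continuing the inverse branches along a segment. Part (a) gives

$$L_Gu(y')\le C\,L_Gu(y)+C\lambda^{-j}\|u\|_1.$$

Integrating over $y'$ shows that $L_Gu\ge c_1$ for large $j$, where $c_1>0$ does not depend on $u$.

Choose a smooth density within $c_1/4$ of $k$ in $L^1$. Start the chain at any point, and condition on the first step being disturbed and on all later innovations. For a fixed large $j$, the density $j$ steps later is within $c_1/4$ in $L^1$ of a function bounded below by $c_1$. This remains true after averaging over the later innovations.

The laws from any two starting points therefore overlap by at least $p_0c_1/2$. This proves uniqueness and geometric convergence. Since $P^j1$ is an average of functions $L_G1$ and converges to $g$, the bounds on $g$ follow from (a).

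(c) Cover $M$ by finitely many balls $O_i$ of radius $1/4$. Take a subordinate smooth partition of unity $\chi_i$, and smooth functions $\chi_i'$ supported in $O_i$ and equal to one on the support of $\chi_i$. Let $a=(i,\psi)$, where $\psi$ is an inverse branch of $f^q$ on $O_i$. Put

$$b_a=(\chi_i\circ f^q)1_{\psi(O_i)},\qquad\varphi_a=\chi_i'\,(\varphi\circ\psi),\qquad t_a=\sup_{O_i}J\psi.$$

The assertions follow from (a), after enlarging $C_0$. $\square$

**LEMMA 2.2.** *As $\Delta\to0$, the following tend to zero uniformly over admissible parameters: $|\tilde p-p|$, $\|\delta\|_3$, $\|\tilde g-g\|_2$, and the norms of $\tilde L-L$ and $\tilde P-P$ as operators from $\|\cdot\|_3$ to $\|\cdot\|_2$.*

PROOF. Take a sequence with $\Delta\to0$. Along a subsequence the probabilities converge, the maps converge in $C^3$, and the densities converge in $C^2$. The two limiting laws of $(X_1,X_2)$ have the same Fourier coefficients, so they coincide. Each has singular part $p\,g(x)\,dx$ carried by the graph of its map, with $p>0$ and $g>0$. The limiting parameters and densities are therefore equal.

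For the operators, use their boundedness in $\|\cdot\|_3$, the evident convergence of their differences in $\|\cdot\|_*$, and the inequality $\|u\|_2\le\tau_D\|u\|_3+C_D\|u\|_*$. $\square$

**LEMMA 2.3.** *For small $\Delta$ we have $\int|\delta|^2\le CN$ and $N\le C(\Theta+\|\tilde g-g\|_*)$.*

PROOF. We first show that $\Gamma_2\le C\Gamma_3$. If $l$ is the $i$-th unit vector, then

$$\langle b\,(e_{-l}\circ f),(\tilde U-U)(e_l\varphi)\rangle-\langle b,(\tilde U-U)\varphi\rangle=\langle b\,(e_l(\delta)-1),\varphi\circ\tilde f\rangle.$$

The left side is at most $C\Gamma_3\|b\|_3\|\varphi\|_1$ in modulus. Taking $b=\varphi=1$ and real parts gives $\int|\delta|^2\le C\Gamma_3\le CN$. Expanding $e_l(\delta)$ then gives

$$|\langle b\,\delta_i,\varphi\circ\tilde f\rangle|\le C\Gamma_3\|b\|_3\|\varphi\|_1.\tag{2.7}$$

Let $\|u\|_2\le1$ and $\|\varphi\|_1\le1$. Write $u=\sum_ab_aUu_a$ by Lemma 2.1(c) with $q=1$. Then

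$$\langle b_aUu_a,(\tilde U-U)\varphi\rangle=\langle b_a,(\tilde U-U)(u_a\varphi)\rangle-\langle b_a(\tilde U-U)u_a,\tilde U\varphi\rangle.$$

The first term is $O(\Gamma_3)$. So is the second, by (2.7) and the expansion
$$(\tilde U-U)u_a=\delta\cdot(\nabla u_a\circ\tilde f)+O(|\delta|^2).$$
Hence $\Gamma_2\le C\Gamma_3$.

Next put

$$H=|\tilde p-p|+\max_i\sup_{\|u\|_3\le1}|\langle u,\delta_i\rangle|,$$

so that $\int|\delta|^2\le d\|\delta\|_3H$. Write $k_l=\int e_lk$. By the Riemann–Lebesgue lemma, a fixed nonzero multiple $l$ of the $i$-th unit vector satisfies $|k_l|\le p_0/10$. With $s_l=\tilde p+(1-\tilde p)k_l$ we have

$$s_l^{-1}(e_{-l}\circ f)(\tilde K-K)e_l=(\tilde p-p)\frac{1-k_l}{s_l}+e_l(\delta)-1.$$

The quotient on the right is bounded and has real part at least $1/2$. Integrate against $u=1$ and take real parts. Then integrate against a general $u$ with $\|u\|_3\le1$. The result is $H\le C\Theta+C\|\delta\|_3H$. By Lemma 2.2, $H\le C\Theta$.

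Finally insert (2.1) in (2.3) and expand $(\tilde U-U)S_\eta\varphi$ to first order in $\delta$. This gives

$$p\,\Gamma_3\le\Theta+\eta\Gamma_3+C_\eta H.$$

With $\eta=p_0/2$ we obtain $\Gamma_3\le C\Theta$, and the lemma follows. $\square$

The next lemma uses the disturbed steps. It produces nearly the same prescribed function under both models.

**LEMMA 2.4.** *Let $\eta>0$, and let $\Delta$ be sufficiently small in terms of $\eta$. For every $w$ with $\|w\|_3\le1$ there is a pair $(v,\tilde v)$ of cost $C_\eta$ such that*

$$\|v-w\|_2\le\eta,\qquad\|\tilde v-w\|_2\le\eta,\qquad\|\tilde v-v\|_*\le\eta N+C_\eta\Delta.$$

PROOF. Let $s(z)=\sum_i(1-\cos2\pi z_i)$ and

$$\chi(x,y)=s(y-f(x))\,s(y-\tilde f(x))=\sum_{|l|\le2}\chi_l(x)e_l(y).$$

Then $\|\chi_l\|_3\le C$. Since $\chi$ vanishes on the graph of $f$,

$$Q:=\sum_le_lP(\chi_lg)=(1-p)\sum_le_lS'L(\chi_lg).\tag{2.8}$$

Define $\tilde Q$ with the same $\chi_l$. It satisfies the corresponding identity, because $\chi$ also vanishes on the graph of $\tilde f$. Both functions are bounded in $\|\cdot\|_3$. For small $\Delta$,

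$$Q(y)=(1-p)\int\chi(x,y)g(x)k(y-f(x))\,dx\ge c\int s^2k-C\|\delta\|_0\ge c.$$

Put $R=F_D(w/Q)$, so that $\|R\|_3\le C$, and define

$$v=R\sum_le_lP(g\,F_D\chi_l),\qquad\tilde v=R\sum_le_l\tilde P(\tilde g\,F_D\chi_l).$$

This is a combination of two-letter words and has cost $C_D$. Also $\|v-w\|_2\le C\tau_D$.

Write $\tilde v-v=\zeta_0+\zeta_1$ with $\zeta_0=R(\tilde Q-Q)$. Since $\|\chi_l-F_D\chi_l\|_2\le C\tau_D$, inequality (2.4) and $\|\tilde g-g\|_*\le N$ give

$$\|\zeta_1\|_2\le C\tau_D,\qquad\|\zeta_1\|_*\le C\tau_DN.$$

We also have $\|(I-F_D)\zeta_0\|_2\le C\tau_D$. By (2.8), $\tilde Q-Q=\sum_le_lS'r_l$ with $\|r_l\|_*\le CN$. For $\|\varphi\|_1\le1$ and every $\eta'>0$, (2.1) therefore yields

$$|\langle\zeta_0,(I-F_D)\varphi\rangle|\le CN\sum_l\|S(e_lR(I-F_D)\varphi)\|_1\le CN(\eta'+C_{\eta'}\tau_D).$$

The remaining part $F_D(\tilde v-v)$ is $O(C_D\Delta)$ in both norms by (2.5). Choose $\eta'$ small, then $D$ large, then $\Delta$ small. $\square$

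The last lemma uses the exact steps. Its essential feature is that the coefficient of $N$ does not depend on the cost.

**LEMMA 2.5.** *Let $\Delta$ be small and $B\ge1$. Every pair of cost $B$ with $\|u\|_2,\|\tilde u\|_2\le1$ satisfies*

$$\|\tilde u-u\|_*\le C\big(N+(\Delta B)^{\gamma_0}\big).$$

*Here $c'/\log(1/p_0)\le\gamma_0\le1/2$, and $c'>0$ depends only on $d,\lambda,\Lambda,\sigma,\xi$.*

PROOF. Let $\Phi(B)\le2$ be the supremum of $\|\tilde u-u\|_*$ over these pairs. We derive a recursion for $\Phi$. The integer $q$ will be chosen in terms of $d,\lambda,\Lambda$, with $3C_0\lambda^{-q}\le1$.

Take $b_a,t_a$ from Lemma 2.1(c) and put $\beta_a=F_{D_1}b_a\ge0$. Choose $D_1$, depending only on $d,\lambda,\Lambda,q$, so that $L^q\beta_a\le2t_a$ and

$$\sum_a\|(b_a-\beta_a)U^qh_a\|_1\le1/8\quad\text{whenever all }\|h_a\|_1\le1.\tag{2.9}$$

By Lemma 2.2 we may assume that $\tilde L^q\beta_a\le3t_a$ and $(\tilde p/p)^q\le2$. Define

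$$(z_a,\tilde z_a)=p^{-q}\big(P^q(\beta_au),\tilde P^q(\beta_a\tilde u)\big).$$

By (2.6) this pair has cost $\kappa_1p_0^{-q}B$, where $\kappa_1$ depends only on $d,\lambda,\Lambda,\sigma,\xi,q$.

We first show that passing to these pairs magnifies the discrepancy. Let $\|\varphi\|_1\le1$ and put $h_a=((I-F_D)\varphi)_a$. For large $D$,

$$\|h_a\|_1\le3C_0\lambda^{-q},\qquad\|h_a\|_0\le C_0\tau_D.$$

The operator $K^q-p^qU^q$ is a sum of products that each contain $S$. By (2.1), $\|(K^q-p^qU^q)h_a\|_1\to0$ uniformly as $D\to\infty$. Together with (2.9), this gives for a fixed large $D$

$$\varphi=F_D\varphi+p^{-q}\sum_a\beta_aK^qh_a+r,\qquad\|r\|_1\le1/4.$$

Telescoping (2.4) shows that $p^{-q}P^q(\beta_a(\tilde u-u))$ differs from $\tilde z_a-z_a$ by at most $CN$ in $\|\cdot\|_*$. Pair the last display with $\tilde u-u$, take the supremum over $\varphi$, and absorb the term involving $r$. With (2.5) we find

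$$\|\tilde u-u\|_*\le4C_0\lambda^{-q}\sum_a\|\tilde z_a-z_a\|_*+C(N+\Delta B).\tag{2.10}$$

The functions $z_a$ may be large because of the factor $p^{-q}$. We now remove their large part. In a second derivative of $L^q(\beta_au)$, the terms containing second derivatives of $u$ are bounded by a multiple of $L^q\beta_a$. By Lemma 2.1(a) this multiple does not depend on $q$. All other terms, and the derivatives of lower order, have bounded Lipschitz norm. The same statements hold for $\tilde L^q(\beta_a\tilde u)$.

By (2.1), the norm of $(I-F_D)(P^q-p^qL^q)$ on $\|\cdot\|_2$ tends to zero as $D\to\infty$, and likewise in the second model. Hence for a fixed large $D$

$$\|(I-F_D)z_a\|_2\le C_1t_a,\qquad\|(I-F_D)\tilde z_a\|_2\le C_1t_a,$$

with $C_1$ independent of $q$.

Since $\|F_Dz_a\|_3\le C$, Lemma 2.4 provides a pair $(v_a,\tilde v_a)$ of cost $C$ whose components are within $t_a$ of $F_Dz_a$ in $\|\cdot\|_2$. It also satisfies $\|\tilde v_a-v_a\|_*\le C(N+\Delta)$.

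Suppose that $\Delta B$ is below a suitable constant. Then (2.5) gives $\|F_D(\tilde z_a-z_a)\|_2\le t_a$. With $C_2=C_1+2$, the pair

$$(C_2t_a)^{-1}(z_a-v_a,\ \tilde z_a-\tilde v_a)$$

has both $\|\cdot\|_2$-norms at most one. If $B$ exceeds a constant $B_0$, this pair has cost $\kappa B$. Here $\kappa=\kappa_2p_0^{-q}\ge4$, and $\kappa_2$ depends on the same quantities as $\kappa_1$. Therefore

$$\|\tilde z_a-z_a\|_*\le C_2t_a\Phi(\kappa B)+C(N+\Delta).$$

Choose $q$ with $4C_0^2C_2\lambda^{-q}\le1/2$. Since $\sum_at_a\le C_0$, (2.10) gives

$$\Phi(B)\le\tfrac12\Phi(\kappa B)+C(N+\Delta B),\qquad B\ge B_0.$$

After enlarging $C$, this also holds when $\Delta B$ is not small, because $\Phi\le2$. Iterating $m$ times gives

$$\Phi(B)\le CN+C2^{-m}(1+\Delta B\kappa^m).$$

Take $m$ as large as possible subject to $\Delta B\kappa^m\le1$, and let $m\to\infty$ if $\Delta=0$. This proves the claim with $\gamma_0=\log2/\log\kappa$. The case $\Delta B>1$ is trivial, and the case $B<B_0$ follows by monotonicity. $\square$

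*Remark 1.* Hesse's Condition C keeps the characteristic function of the partial contamination away from zero. Here $p+(1-p)k_l$ may vanish. His Remark 2 shows that $p$ cannot be identified from the marginal law in his model. In (1.2) it is estimated at a polynomial rate.

*Remark 2.* Suppose that the states are regarded as points of $[0,1)^d$ and are observed with normal errors in $\mathbb R^d$. Theorem 2.1 applies after the observations are reduced modulo $\mathbb Z^d$.

We now turn to the roles of $p$ and of dependence. The minimax risks below refer to expected supremum loss over all maps satisfying Condition A. They allow the estimator to know $p$.

**THEOREM 2.2.** *Let $d=1$, $1<\lambda\le2$, $\Lambda\ge4$ and $0\le p<1/2$. Assume Condition* C, *that $k$ is continuous almost everywhere, and that $Z_1$ has an infinitely differentiable density $h$. The following hold for large $n$.*

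(a) *If $p>0$, the minimax risks for $f$ and for $g$ are at least $cn^{-9/\log(1/p)}$.*

(b) *If $p=0$, the minimax risk for $f$ is at least $c_\beta n^{-\beta}$ for every $\beta>0$. If $k$ and $h$ are wrapped normal, it is at least $c(\log n)^{-2}$.*

(c) *Let $p>0$ and let $h$ be wrapped normal. If the $X_j$ are drawn independently from $g$, instead of from the chain, the minimax risk for $g$ is at least $c(\log n)^{-2}$.*

PROOF. Let $w=\sum_l w_le_l$ be real, with frequencies $D\le|l|\le3D$ and $\sum_l|w_l|\le(18\pi D)^{-4}$. The maps

$$f_\pm(x)=3x\pm w(3x)$$

satisfy Condition A. We first separate their invariant densities when $p>0$.

Let $W$ be the primitive of $w$ with mean zero. For large $D$ we have $|p+(1-p)k_l|\ge p/2$ at all frequencies of $W$. Thus $(p+(1-p)S)\varphi=W$ has a solution with $\|\varphi\|_0\le CD^{-5}$. By stationarity,

$$\int g_+(W\circ f_+-W\circ f_-)=\int(g_+-g_-)(\varphi-K_-\varphi).$$

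Since $|w'|\le1$, we have $W(y+w(y))-W(y-w(y))\ge w(y)^2$. Together with $g_+\ge c$ this gives

$$\|g_+-g_-\|_0\ge cD^5\int w^2.\tag{2.11}$$

For (a) and (b), take $w(x)=a\cos2\pi Dx$ with $a=(18\pi D)^{-4}$, and put $l=3D$. The two maps are

$$f_\theta(x)=3x+a\cos2\pi(lx+\theta),\qquad\theta\in\{0,1/2\}.$$

They are $2a$ apart. If $p>0$, their invariant densities are at least $cD^{-3}$ apart by (2.11). We show that the two laws of the data approach each other in total variation.

Fix $p_1\in(p,1/2]$. Since $k$ is continuous almost everywhere, it has smooth nonnegative minorants of mass arbitrarily close to one. The law of $T_j\varepsilon_j$ therefore dominates $(1-p_1)k_*$ for some infinitely differentiable density $k_*$. Call an innovation *smooth* if it is drawn from this component, and *rough* otherwise.

Start both chains at time $-n$ with density $k_*$. By Lemma 2.1(b) this changes the law of the data by at most $C\rho^n$. Reveal the observations from time $-n$ onward, the types of all innovations, and the values of the rough ones. With

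$$m=\lceil2\log n/\log(1/p_1)\rceil,$$

the probability of $m$ consecutive rough innovations is $O(1/n)$.

Consider a stretch of $j\le m$ states between successive smooth innovations. Given the past, its first state $x$ has density $k_*(x-b)$ for some $b$. If a rough innovation has value $z$, the phase $\vartheta=lx+\theta$ moves by

$$\vartheta\longmapsto3\vartheta+la\cos2\pi\vartheta+lz\pmod 1.$$

This rule does not involve $\theta$, because $2\theta$ is an integer. The successive states thus have the form $3^ix+V_i(lx+\theta)$, with continuous periodic $V_i$ that do not depend on $\theta$.

The joint density of the observations $y_i$ in the stretch and the first state $x'$ of the next stretch is $\int G(x,lx+\theta)\,dx$, where

$$G(x,\vartheta)=k_*(x-b)\,k_*\big(x'-3^jx-V_j(\vartheta)\big)\prod_{i<j}h\big(y_i-3^ix-V_i(\vartheta)\big).$$

Expand $G=\sum_rG_r(\vartheta)e_r(x)$. Integration by parts gives, for every integer $\nu\ge2$,

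$$|G_r(\vartheta)|\le C_\nu\|h\|_0^m\,(3^m/|r|)^\nu.$$

Only multiples $r$ of $l$ contribute to $\int G(x,lx+\theta)\,dx$, and the contribution of $r=0$ does not depend on $\theta$. The two joint densities therefore differ by at most $C_\nu\|h\|_0^m(3^m/l)^\nu$.

Take $D=\lceil3^mn^\eta\rceil$ with a fixed $\eta>0$. Since $m\le3\log n+1$, the last bound is $O(n^{-2})$ for large $\nu$. Now replace one map by the other, one stretch at a time. Each replacement affects the later observations only through $x'$. There are at most $2n+1$ stretches, so the total variation distance is $O(1/n)$.

By the two-point inequality, the risks in question are at least

$$ca\ge c\,n^{-8\log3/\log(1/p_1)-4\eta}.$$

Choose $p_1$ close to $p$ and $\eta$ small. Since $8\log3<9$, this proves (a) and the first part of (b).

If $p=0$ and both densities are wrapped normal, take $k_*=k$ and $m=1$. Then $|G(x+it,\vartheta)|\le Ce^{Ct^2}$, and a shift of contour gives $|G_r|\le Ce^{-cr^2}$. It suffices to take $D=\lceil C\sqrt{\log n}\,\rceil$. This proves the rest of (b).

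For (c), let $w$ range over the sphere

$$\int w^2=(18\pi D)^{-8}/(6D)$$

in the $(4D+2)$-dimensional real space described at the start. The required bound on $\sum_l|w_l|$ follows from the Cauchy–Schwarz inequality. The first $D$ complex Fourier coefficients of $g_+-g_-$ define an odd map from this sphere to $\mathbb R^{2D}$. It is continuous because the invariant law is unique.

By the Borsuk–Ulam theorem this map vanishes at some $w$. The densities $g_+*h$ and $g_-*h$ then differ by at most $C\sum_{|r|>D}e^{-cr^2}$. This is $O(n^{-2})$ for $D=\lceil C\sqrt{\log n}\,\rceil$, whereas (2.11) gives $\|g_+-g_-\|_0\ge cD^{-4}$. The two-point inequality completes the proof. $\square$

Under the conditions of both theorems, and in particular for normal innovations and normal errors on the circle, the minimax risks for $f$ and $g$ lie between $n^{-C/\log(1/p)}$ and $n^{-c/\log(1/p)}$ for each $0<p<1/2$ and large $n$, with $c,C$ independent of $p$. Among $p\in[0,1)$, the map admits a polynomial rate exactly when $p>0$. We have determined the order of the exponent but not its constant. The theorems do not cover the deterministic case $p=1$, an unknown innovation density, or the cost of computing (1.3).
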